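# Three Smooth Layers: removing the loss floor in toy models of superposition

Claude

*Autonomous unpublished manuscript*

## Abstract

The toy model of superposition compresses $n$ features, each active with probability $p$, linearly into $rn$ dimensions, and decodes them with an affine map and a ReLU. Cowsik, Dolev and Infanger showed that, for statistically symmetric weights at high sparsity, its loss has a floor of order $p^2/r$ that no elementwise activation removes. We ask how much more decoder it takes to remove it. For their data distribution and every $r>p$, inserting three hidden layers of width $O_{p,r}(n)$, with a standard smooth activation such as GELU or SiLU, makes the loss exponentially small in $n$. No decoder has vanishing loss when $r<p$. When $r$ exceeds a constant times $\sqrt p$, the three layers can be as narrow as the bottleneck. With ReLU alone, width $O_{p,r}(n)$ and depth $O(\log^*(1/\varepsilon))$ give loss $\varepsilon$ for large $n$. The smooth constructions invert a Cauchy matrix using gates whose logarithms are linear in the activity pattern. These are existence results: we choose the encoder, and the weights grow as the loss falls.

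## 1 Introduction

A network that stores features in superposition has to read them back despite their mutual interference. In the toy model of Elhage et al. (2022), and in most sparse autoencoders, this is done by one affine map followed by an activation function.

Cowsik, Dolev and Infanger (2024) analyzed this decoder for a large number of features. Under a statistical permutation symmetry, which they observed in trained models and built into their Persian rug weights, the loss at high sparsity is of order $p^2/r$ up to logarithms. Their lower bound holds for every elementwise activation, even if the decoder is told which features are active. The obstacle is the error in the *values* of the active features. Since convex optimization can recover those values exactly, they concluded that more complex decoders are needed.

How much more complex? Existing constructions suggest that the cost grows with the desired precision. Unrolled iterative algorithms spend depth, with guarantees of order $\log(1/\varepsilon)$ layers for error $\varepsilon$ (Chen et al., 2018). Two hidden layers also suffice, but the known argument does not bound their width (Bamberger et al., 2023).

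We show that a decoder of fixed depth and linear width can remove the floor entirely. Three hidden layers with a standard smooth activation drive the loss to zero as $n\to\infty$ at every ratio $r>p$, which is the information-theoretic limit. As in the toy model, the encoder is chosen together with the decoder. We also give a narrow version, a version for correlated data, and a ReLU version whose loss falls like the reciprocal of a tower of exponentials in the depth.

These constructions limit how far the bound of Cowsik et al. can be extended. No positive lower bound on the limiting loss holds for all bounded-depth, linear-width networks, unless the weights, the encoder or the activation are restricted.

Section 2 defines the model and Section 3 states the results. Section 4 builds the decoders, and Section 5 discusses related work and open questions. Two supporting proofs are in the appendices.

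## 2 The Model

The input is $\mathbf x\in[0,1]^n$, and $S$ denotes its support. In the *standard data* of Cowsik et al., the coordinates are independent: each is zero with probability $1-p$ and is otherwise uniform on $[0,1]$.

We insert $D$ hidden layers between the encoder $W_{\rm in}\in\mathbb R^{n_d\times n}$ and the readout:

$$
\mathbf h_0=W_{\rm in}\mathbf x,\qquad \mathbf h_\ell=\phi(W_\ell\mathbf h_{\ell-1}+\mathbf b_\ell),\qquad \hat{\mathbf x}=\operatorname{ReLU}(W_{\rm out}\mathbf h_D+\mathbf b).
$$

We call this a $\phi$-model of depth $D$. Its width is the largest dimension among $\mathbf h_1,\dots,\mathbf h_D$. Depth zero is the original toy model. The loss per feature is

$$
L=\tfrac1n\,\mathbb E\|\mathbf x-\hat{\mathbf x}\|_2^2 .
$$

A *standard smooth activation* means one of GELU ($v\Phi(v)$, with $\Phi$ the normal distribution function), SiLU, softplus, sigmoid and tanh. We write $\operatorname{tow}(0)=1$ and $\operatorname{tow}(m+1)=2^{\operatorname{tow}(m)}$. The iterated logarithm $\log^* y$ is the least $m$ with $\operatorname{tow}(m)\ge y$.

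## 3 Main Results

### 3.1 Vanishing loss at depth three

**Theorem 1.** *Take the standard data, a standard smooth activation $\phi$, and $0<p<r\le1$. There are $C,c>0$, depending on $p,r,\phi$, such that for every $n\ge C$ some $\phi$-model with $n_d\le rn$, depth $3$ and width at most $Cn$ has*

$$L\le e^{-cn}.$$

*If $\phi$ is not GELU, then for every $0<\varepsilon\le1/2$ and $n\ge C\log(1/\varepsilon)$, some model of the same size has $L\le\varepsilon$ and all weights and biases bounded in absolute value by $\varepsilon^{-C}$.*

The threshold $r=p$ cannot be lowered. This is expected from Wu and Verdú (2010), and Appendix B gives a short proof for the present loss.

**Proposition 2.** *For the standard data with $r=n_d/n<p$, every linear encoder and measurable decoder have $L\ge (p-r)^2/(2\pi e^2p)$.*

### 3.2 Narrow layers and correlated data

The width constant in Theorem 1 is large, especially when $r$ is near $p$. With more room in the bottleneck, the constants become absolute and independence is no longer needed.

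**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $\mathbf x$ have any distribution on $[0,1]^n$, let $1\le k\le n/4$ be an integer, and let $\phi$ be a standard smooth activation. For every $\varepsilon>0$, there is a $\phi$-model with $L\le \mathbb P(|S|>k)+\varepsilon$ of each of the following sizes:*

*(a) depth $3$, with both $n_d$ and the width at most $C\sqrt{kn}$;*

*(b) depth $4$, with $n_d\le Ck\log(n/k)$ and width at most $Cn$.*

For the standard data with small $p$, take $k=\lceil2pn\rceil$, so that $\mathbb P(|S|>k)\le e^{-pn/3}$. Part (a) then gives vanishing loss with three layers of width $rn$, whenever $r$ exceeds a constant times $\sqrt p$. This model has $1+O(r)$ times as many parameters as the original.

### 3.3 ReLU layers

**Theorem 4.** *Take the standard data and $0<p<r\le1$. There is $C=C(p,r)$ such that, for every $m\ge1$ and all $n\ge n_0(p,r,m)$, some ReLU-model with $n_d\le rn$, depth $4m+2$ and width at most $Cn$ has*

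$$L\le 1/\operatorname{tow}(m).$$

Thus depth $O(\log^*(1/\varepsilon))$ gives loss $\varepsilon$, with a width constant that does not depend on $\varepsilon$.

## 4 Constructing the Algorithm

### 4.1 Qualitative description

Suppose we know a set $E$ containing the active features. Recovering their values means inverting the columns of the encoder indexed by $E$, and this inverse changes with every input. We therefore want an encoder whose inverse depends on $E$ in a way that a few layers can compute.

We use the Cauchy matrix $H_{tj}=1/(t+j)$, with $t\le K$ and $j\le n$. It stores $K$ values of a rational function:

$$
y_t=X(t),\qquad X(z)=\sum_{j=1}^n\frac{x_j}{z+j}. \tag{1}
$$

For $E\subseteq[n]$ with $|E|\le K$, define

$$
\Lambda(z)=\prod_{l\in E}\frac{z+l}{n},\qquad Q(z)=\prod_{t=1}^K\frac{z-t}{n}.
$$

Fix $i\in E$. The function $X(z)\Lambda(z)/\big((z+i)Q(z)\big)$ is $O(|z|^{-2})$ at infinity, so its residues sum to zero. Its only possible poles are simple ones at $-i$, at $1,\dots,K$, and at $-j$ for $j\notin E$. Hence, for every $\mathbf x$,

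$$
x_i=-\frac{Q(-i)}{\Lambda'(-i)}\left[\sum_{t=1}^K\frac{\Lambda(t)\,y_t}{(i+t)\,Q'(t)}+\sum_{j\notin E}\frac{\Lambda(-j)\,x_j}{(i-j)\,Q(-j)}\right]. \tag{2}
$$

This is a form of the classical Cauchy inversion formula (Schechter, 1959), or of erasure decoding for Reed–Solomon codes (Forney, 1965).

When $S\subseteq E$ the second sum vanishes. The decoder then multiplies each bottleneck coordinate by a gate, applies the *fixed* matrix $H^{\mathsf T}$, and multiplies each output by another gate. Cowsik et al. allow filtering at the output only. The gate in the bottleneck is what escapes their bound.

Each gate is a product of many factors, but its logarithm is linear in the bits $g_l=\mathbb 1[l\in E]$. Set

$$
\mu_t=\sum_{l}g_l\log\frac{t+l}{n},\qquad \lambda_j=\sum_{l\ne j}g_l\log\frac{|l-j|}{n}.
$$

The signs of the gates are parities. We avoid computing them by building $E$ out of adjacent pairs.

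**Lemma 5.** *Suppose $E$ is a union of pairs $\{2a-1,2a\}$ and $|E|\le K$. Then for $i\in E$,*

$$
x_i=e^{-\lambda_i}Z_i,\qquad Z_i=(-1)^i\,nQ(-i)\left[\sum_{t=1}^K\frac{y_te^{\mu_t}}{(i+t)Q'(t)}+\sum_{j\ne i}\frac{(1-g_j)x_je^{\lambda_j}}{(i-j)Q(-j)}\right]. \tag{3}
$$

*If $K\le n$, then $\mu_t$, $\lambda_j$, $\log|Q(-j)|$ and $\log|Q'(t)|$ are $O(n)$ for every choice of the bits $g_l$.*

*Proof.* Clearly $\Lambda(t)=e^{\mu_t}$. If $j\notin E$, an even number of elements of $E$ lie below $j$, so $\Lambda(-j)=e^{\lambda_j}$. If $i\in E$, the number below $i$ has the parity of $i-1$, so $\Lambda'(-i)=(-1)^{i-1}e^{\lambda_i}/n$. Substituting in (2) gives (3). The size bounds follow from $\sum_{l=1}^{2n}|\log(l/n)|\le2n$. ∎

The plan is now to use one layer to find $E$, one for the gates inside $Z_i$, and one for the gates $e^{-\lambda_i}$.

### 4.2 Tests and gates

We first work with *ideal models*. They have the encoder and readout of Section 2, but their hidden units are of two kinds:

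$$
\text{test: }\ \mathbb 1[\alpha=0],\qquad\qquad \text{gate: }\ \alpha\,\alpha'\,e^{\theta}\,\mathbb 1[v=0].
$$

Here $\alpha,\alpha',\theta,v$ are affine functions of the preceding layer, and the switch $v$ must lie in $\{0,1,2\}$ almost surely. Copying a value to the next layer is a special case of a gate. Since $\mathbf x$ is bounded, so is every unit.

A standard smooth activation can imitate both kinds of unit. Its tail supplies the exponential, and a finite difference supplies the test. The number of neurons needed does not depend on the accuracy.

**Lemma 6.** *Fix a distribution on $[0,1]^n$, a standard smooth activation $\phi$, and an ideal model of depth $D$ and width $w$. For every $\eta>0$, some $\phi$-model with the same encoder, depth $D$ and width at most $8w$ reproduces its output within $\eta$ in $L^2$.*

*Suppose in addition that:*

1. *$\phi$ is not GELU;*
2. *$R\ge2$ bounds $n,n_d,w,1/\eta$, the absolute values of all coefficients, and, almost surely, $|\alpha|,|\alpha'|,e^{|\theta|}$ in every gate;*
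3. *every test input satisfies $\mathbb P(0<|\alpha|\le\tau)\le2\tau$ for all $\tau>0$.*

*Then all weights and biases can be bounded by $R^{C}$, where $C$ depends only on $D$ and $\phi$.*

The proof is in Appendix A.

When $E$ is too large, (3) can return enormous values, which would spoil the expected loss. To prevent this we use an *alarm*. Given bits $f_1,\dots,f_N$ and an integer limit $k$, it is

$$
F=\mathbb 1\Big[\sum_af_a>k\Big]=\sum_{q=k+1}^{N}\mathbb 1\Big[\sum_af_a-q=0\Big].
$$

It costs at most $N$ tests, and adding $F$ to a later gate's switch turns that gate off.

### 4.3 Reaching every ratio above $p$

We use a concatenated code, in the sense of Forney (1966). A short code decodes most blocks of features and flags the rest. Lemma 5 then repairs the flagged blocks.

#### 4.3.1 Decoding most blocks

Let $\gamma=(r-p)/4$. Split the features into consecutive blocks of even length $B\ge1/\gamma$, and set $s=\lfloor(p+\gamma)B\rfloor$. A block is *flagged* if it has more than $s$ active features. By Hoeffding's inequality this has probability

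$$\delta_0\le e^{-2\gamma^2B},$$

which we can make as small as we wish by our choice of $B$.

Consider one block, with features indexed by $1,\dots,B$ and active set $S_0$. Store the moments $\sum_jj^qx_j$ for $0\le q\le s$. Over all blocks this uses at most $(p+2\gamma)n$ dimensions.

For each $T\subseteq[B]$ with $|T|\le s$, the quantity

$$
\omega_T=\sum_{j=1}^Bx_j\prod_{l\in T}(j-l)
$$

is a linear function of these moments. If $S_0\subseteq T$, it vanishes. Otherwise, conditionally on $S_0$, it is a combination of independent uniform variables with integer coefficients that are not all zero. It then has a density bounded by $1$. Thus $\mathbb 1[\omega_T=0]=\mathbb 1[S_0\subseteq T]$ almost surely, and $\omega_T$ satisfies condition 3 of Lemma 6.

By inclusion–exclusion, almost surely,

$$
\chi_T:=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,\mathbb 1[\omega_U=0]=\mathbb 1[S_0=T].
$$

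The flag of the block is $f=1-\sum_T\chi_T$. Both $\chi_T$ and $f$ are affine in a single layer of tests.

For $j\in T$, put $\xi_{T,j}=\omega_{T\setminus\{j\}}\big/\prod_{l\in T\setminus\{j\}}(j-l)$. This is linear in the moments and equals $x_j$ when $S_0=T$. Therefore

$$
(1-f)\,x_j=\sum_{T\ni j}\chi_T\,\xi_{T,j}. \tag{4}
$$

#### 4.3.2 Repairing the flagged blocks

*Proof of Theorem 1.* Fix $B$ so that $\delta_0\le\gamma/2$, and first suppose $n=NB$. Let $k=\lfloor\gamma N\rfloor$ and $K=kB$. The encoder stores the block moments and the $K$ values (1), for a total of at most $(p+3\gamma)n$ dimensions.

Let $E$ be the union of the flagged blocks, so that $g_j$ is the flag of the block containing $j$. Since $B$ is even, $E$ is a union of pairs. The ideal model is as follows.

**Layer 1** tests every $\omega_T$ in every block and copies the stored values. All $\chi_T$, $g_j$, $\mu_t$ and $\lambda_j$ are affine in this layer.

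**Layer 2** copies the flags, computes the alarm $F$ for more than $k$ flagged blocks, and contains the gates

$$
y_te^{\mu_t},\qquad \xi_{T,j}\,\mathbb 1[1-\chi_T=0],\qquad \xi_{T,j}\,e^{\lambda_j}\,\mathbb 1[1-\chi_T=0].
$$

In the last gate, $\lambda_j$ refers to the global index of the feature. By (4), both $(1-g_j)x_j$ and $(1-g_j)x_je^{\lambda_j}$ are linear in this layer. Hence so is every $Z_i$.

**Layer 3** copies $(1-g_i)x_i$ and contains the gates

$$
Z_i\,e^{-\lambda_i}\,\mathbb 1[1-g_i+F=0].
$$

The readout adds these two units for each $i$.

If $F=0$, then $|E|\le K$, and Lemma 5 gives $\hat{\mathbf x}=\mathbf x$ almost surely. If $F=1$, the output is $(1-g_i)x_i$, so each coordinate has error at most $1$. The flags are independent, so Hoeffding's inequality bounds the ideal loss by

$$
\mathbb P(F=1)\le e^{-\gamma^2N/2}.
$$

The width is $O(2^Bn)$. If $B$ does not divide $n$, store the leftover features uncompressed and copy them through. For $n\ge B/\gamma$ this keeps $n_d\le rn$.

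Lemma 6 with $\eta=e^{-n}$ now gives a $\phi$-model with $L\le e^{-cn}$ for large $n$.

For the weight bound, Lemma 5 shows that condition 2 of Lemma 6 holds with $R=e^{O(n)}$. Condition 3 holds for the $\omega_T$ as shown above, and for the alarm tests because their inputs are integers. So if $\phi$ is not GELU, the weights are $e^{O(n)}$.

Finally, let $n_1=\lceil C_1\log(1/\varepsilon)\rceil$ for a large constant $C_1$. Split any $n\ge n_1$ features into groups with sizes in $[n_1,2n_1)$, and use a separate model for each group. The loss is at most $e^{-cn_1}\le\varepsilon$, and the weights are $e^{O(n_1)}=\varepsilon^{-O(1)}$. ∎

### 4.4 Arbitrary sparse data

For each part of Theorem 3 we construct an ideal model that always outputs either $\mathbf x$ or $0$, and outputs $\mathbf x$ whenever $|S|\le k$. Its loss is at most $\mathbb P(|S|>k)$, so Lemma 6 completes the proof.

#### 4.4.1 Narrow layers

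A narrow layer has no room for one gate per feature. We therefore move the output gates into the bottleneck, by Hermite interpolation.

*Proof of Theorem 3(a).* Let $B=\lceil\sqrt{n/k}\,\rceil$ and $N=\lceil n/B\rceil$. Arrange the features in an $N\times B$ array $x_{a,j}$, padding with zeros. Store the $N$ row sums and the values

$$
y_{t,j}=X_j(t),\qquad X_j(z)=\sum_{a=1}^N\frac{x_{a,j}}{z+a},\qquad 1\le t\le2k+1,\quad 1\le j\le B.
$$

Let $E$ be the set of nonzero rows and $g_a=\mathbb 1[a\in E]$. In this proof, put

$$
\Lambda(z)=\prod_{a\in E}(z+a),\qquad G(z)=\Lambda(z)^2\sum_{a}\frac{\rho_a}{z+a},
$$

where $\rho_a=\Lambda'(-a)^{-2}$ for $a\in E$ and $\rho_a=0$ otherwise.

The function $G$ is a polynomial, with $G(-a)=0$ and $G'(-a)=1$ for each $a\in E$. All poles of $X_j$ lie among these points. Hence $P_j=GX_j$ is a polynomial of degree at most $2|E|$, and

$$P_j(-a)=x_{a,j}\qquad(a\in E).$$

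There are finitely many sets $E$, and for each of them $P_j$ is linear in $\mathbf x$. So some constant $M$ bounds all the $P_j(-a)$ over all inputs. Also, $\Lambda(-a)^2$ is zero for $a\in E$ and at least $1$ for $a\notin E$. It follows that, for every $a$ and $j$,

$$
x_{a,j}=\operatorname{ReLU}\big(P_j(-a)-M\Lambda(-a)^2\big). \tag{5}
$$

If $|E|\le k$, the polynomial $P_j-M\Lambda^2$ has degree at most $2k$. By Lagrange interpolation, its value at $-a$ is a fixed linear combination of its values at $1,\dots,2k+1$. We take this combination as $W_{\rm out}$, with zero bias. The hidden layers compute those values, copying forward whatever is needed later.

**Layer 1** tests the row sums. Since the features are nonnegative, this gives the $g_a$.

**Layer 2** computes the alarm $F$ for $|E|>k$, and the gates

$$
\rho_a=\exp\Big(-2\sum_{a'\ne a}g_{a'}\log|a-a'|\Big)\,\mathbb 1[1-g_a=0].
$$

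**Layer 3**, with $\theta_t=2\sum_ag_a\log(t+a)$, contains the gates

$$
e^{\theta_t}\,\mathbb 1[F=0],\qquad y_{t,j}\Big(\sum_a\frac{\rho_a}{t+a}\Big)e^{\theta_t}\,\mathbb 1[F=0].
$$

If $F=0$ these equal $\Lambda(t)^2$ and $P_j(t)$, and (5) gives $\hat{\mathbf x}=\mathbf x$. If $F=1$, then $|S|>k$ and the output is zero. Both $n_d$ and the width are $O(N+kB)=O(\sqrt{kn})$. ∎

#### 4.4.2 The compressed sensing rate

*Proof of Theorem 3(b).* Pad so that $n$ is even, and group the features into $N=n/2\ge2k$ adjacent pairs. We need a family of sets of pairs, called pools, with the following property: for any two disjoint sets $A,A'$ of $k$ pairs each, some pool misses $A$ and meets $A'$.

The usual random construction works (De Bonis et al., 2005). Put each pair in each pool independently with probability $1-2^{-1/k}$. A given pool misses $A$ and meets $A'$ with probability $1/4$. With $J=\lceil7k\log(eN/k)\rceil$ pools we have $\binom Nk^2(3/4)^J<1$, so a suitable family exists.

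Store the sum of the features in each pool, and the values (1) with $K=4k$. Layer 1 tests which pool sums vanish. Layer 2 tests, for each pair, whether the number of vanishing pools containing it is zero. Let $E$ be the union of the pairs that pass. By nonnegativity, $S\subseteq E$ always.

If $|S|\le k$, choose a set $A$ of exactly $k$ pairs covering $S$. Every pool that misses $A$ has sum zero, so fewer than $k$ pairs outside $A$ can pass. Thus fewer than $2k$ pairs pass in all.

Layer 3 computes the gates $y_te^{\mu_t}$ and the alarm $F$ for more than $2k$ passing pairs. The second sum in (3) vanishes because $S\subseteq E$, so $Z_i$ is linear in this layer. Layer 4 computes $Z_ie^{-\lambda_i}\mathbb 1[1-g_i+F=0]$, which is read out unchanged. By Lemma 5 it equals $x_i$ when $F=0$, and it is zero otherwise. We have $n_d=J+4k=O(k\log(n/k))$, and the width, including copies, is $O(n)$. ∎

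### 4.5 Loss scaling with depth for ReLU

A ReLU has no exponential tail, but it can switch a bounded nonnegative value on or off exactly. We use such switches to repair flagged blocks in stages. As the flagged blocks become rarer, each stage can afford to repair more of them at once.

*Proof of Theorem 4.* Keep $\gamma=(r-p)/4$. Let $K_{\ell+1}=2^{K_\ell}$, with the integer $K_1\ge128$ large enough that $\sum_\ell K_\ell^{-2}\le\gamma$. Choose $B$ in Section 4.3.1 so that $\delta_0\le K_1^{-7}$.

**The hierarchy.** The blocks of Section 4.3.1 form level $0$. A block of level $\ell\le m$ consists of $K_\ell^6$ blocks of level $\ell-1$, its children. It is flagged if more than $K_\ell$ of its children are flagged. Let $\delta_\ell$ be the probability of this event. The children are independent, so a union bound and induction give

$$
\delta_\ell\le(K_\ell^6\delta_{\ell-1})^{K_\ell}\le K_\ell^{-K_\ell}\le2^{-7K_\ell}=K_{\ell+1}^{-7}. \tag{6}
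$$

**The encoder.** Fix a level $\ell\ge1$ and write $K=K_\ell$. There is an ordered list of $K^2$ maps $\pi:[K^6]\to[K^2]$ such that every set of at most $K$ children is mapped injectively by one of them. Indeed, a random map fails on a given $K$-set with probability less than $1/2$, and $K^{6K}2^{-K^2}<1$.

Let $\mathbf x_a$ be the feature vector of child $a$. For every level-$\ell$ block, every map $\pi$ and every $q\in[K^2]$, store

$$
\mathbf Y_{\pi,q}=\sum_{a:\,\pi(a)=q}\mathbf x_a .
$$

This takes at most $n/K_\ell^2$ dimensions. Together with the block moments, all levels use at most $(p+3\gamma)n$. Features left over after forming level-$m$ blocks are stored uncompressed, which keeps $n_d\le rn$ for large $n$.

**The first two layers.** For now, allow exact tests in layer 1. If $M\ge\sup|\xi_{T,j}|$, then almost surely

$$\chi_T\xi_{T,j}=\operatorname{ReLU}\big(\xi_{T,j}-M(1-\chi_T)\big).$$

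By (4), layer 2 therefore gives an estimate $\mathbf x^{(0)}$ that satisfies the following invariant with $\ell=0$:

$$
0\le\mathbf x^{(\ell)}\le\mathbf x,\qquad \mathbf x^{(\ell)}=\mathbf x\ \text{ on every unflagged block of level }\ell. \tag{7}
$$

**Four layers per level.** Assume (7) at level $\ell-1$, and consider a level-$\ell$ block whose children have flags $f_a$. The residuals $\mathbf e_a=\mathbf x_a-\mathbf x_a^{(\ell-1)}$ vanish on unflagged children. Their sums $\widetilde{\mathbf Y}_{\pi,q}=\sum_{\pi(a)=q}\mathbf e_a$ are linear in $\mathbf Y$ and $\mathbf x^{(\ell-1)}$, and have entries in $[0,K^6]$.

Compute the following in four successive layers, where scalars are subtracted from vectors entrywise:

$$
\begin{aligned}
c_{\pi,q}&=\operatorname{ReLU}\Big(\sum_{\pi(a)=q}f_a-1\Big),\\
\iota_\pi&=\operatorname{ReLU}\Big(1-\sum_qc_{\pi,q}\Big),\\
\mathbf V_{\pi,q}&=\operatorname{ReLU}\Big(\widetilde{\mathbf Y}_{\pi,q}-K^6\Big(1-\iota_\pi+\sum_{\pi'<\pi}\iota_{\pi'}\Big)\Big),\\
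\boldsymbol\Delta_a&=\operatorname{ReLU}\Big(\sum_\pi\mathbf V_{\pi,\pi(a)}-K^6(1-f_a)\Big).
\end{aligned}
$$

The bit $\iota_\pi$ records whether $\pi$ is injective on the flagged children. So $\mathbf V_{\pi,q}$ equals $\widetilde{\mathbf Y}_{\pi,q}$ for the first injective map and is zero for all other maps.

If an injective map exists, then $\boldsymbol\Delta_a=\mathbf e_a$ for every child. Otherwise all $\boldsymbol\Delta_a$ vanish. An unflagged block always has an injective map, so $\mathbf x^{(\ell)}=\mathbf x^{(\ell-1)}+\boldsymbol\Delta$ satisfies (7). The block's own flag is computed in parallel, as

$$\operatorname{ReLU}\Big(\sum_af_a-K\Big)-\operatorname{ReLU}\Big(\sum_af_a-K-1\Big).$$

**Size and loss.** Each of these layers has $O(n)$ new units. It also copies the stored values that are still needed, the current estimate and the current flags, all of which are nonnegative. The width is therefore at most $Cn$ with $C$ independent of $m$, and the depth is $4m+2$.

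By (6) and (7), the loss is at most $K_{m+1}^{-7}<1/\operatorname{tow}(m)$. It remains to replace each test $\mathbb 1[\alpha=0]$ in layer 1 by

$$\operatorname{ReLU}(M'\alpha+1)-2\operatorname{ReLU}(M'\alpha)+\operatorname{ReLU}(M'\alpha-1).$$

This converges boundedly to the test as $M'\to\infty$, and the rest of the network is Lipschitz. The loss thus stays below $1/\operatorname{tow}(m)$ for large $M'$. ∎

## 5 Discussion

### 5.1 Summary

With a freely chosen encoder, three smooth hidden layers of linear width have the same threshold $r=p$ for vanishing loss as an unrestricted decoder. For $r$ above a constant times $\sqrt p$, layers no wider than the bottleneck can cancel the interference before the original affine and ReLU readout. ReLU layers of linear width reach loss $\varepsilon$ in $O(\log^*(1/\varepsilon))$ depth.

The price is precision. For the four activations other than GELU, Theorem 1 uses weights polynomial in $1/\varepsilon$, and we give no weight bounds elsewhere. We do not claim that training finds these weights, or that such decoders exist for a dictionary fixed by a language model.

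### 5.2 Relationship to other works

#### 5.2.1 Superposition and sparse autoencoders

O'Neill et al. (2024) prove a gap between one-layer sparse autoencoders and optimal sparse inference. Garg et al. (2026) show that a linear readout of all $k$-sparse vectors needs nearly $k^2$ dimensions. Basu Roy Chowdhury and Weiner (2026) and Ivanitskiy et al. (2026) give rigorous bounds for decoders with a single output nonlinearity. Shi et al. (2026) survey this literature by decoder class.

Hänni et al. (2024) and Adler and Shavit (2024) construct error-correcting layers for Boolean features, where rounding removes small interference. Rounding is not available for continuous values.

Cowsik et al. list several ways in which a network might compute despite interference, including localizing features over several layers and working without localizing them. Theorems 1 and 4 show that the first can take very few layers. Theorem 3(a) is an example of the second, since at small $p$ its hidden layers are too narrow to give each feature a neuron.

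#### 5.2.2 Compressed sensing

Wu and Verdú (2010) identified $r=p$ as the limit for lossless linear compression of such sources. Spatially coupled message passing attains this limit (Krzakala et al., 2012; Donoho et al., 2013), with a number of iterations that grows as the error and the gap $r-p$ shrink. The depth in Theorem 1 depends on neither.

Chen et al. (2018) prove that the error of unrolled thresholding decays exponentially in the depth. Bamberger et al. (2023) prove stable recovery with two hidden ReLU layers of unspecified width. Both results apply to broad classes of encoders, which ours do not. We know of no earlier decoder with a standard activation whose loss vanishes at fixed $p$ and $r<1$ while both its depth and its width per feature stay bounded.

#### 5.2.3 Codes and shallow circuits

The algebraic ingredients are classical. Besides Cauchy inversion, concatenation and pooling, we use the following.

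- Reed–Solomon decoding was applied to sparse recovery by Akçakaya and Tarokh (2008), among others.
- The term $-M\Lambda^2$ in (5) comes from the usual proof that cyclic polytopes are neighborly.
- Computing long products through logarithms is a standard device for shallow circuits (Beame et al., 1986).
- Finite differences of activations are standard in approximation theory (Pinkus, 1999).
- Section 4.5 uses perfect hash families (Fredman and Komlós, 1984). Its $\log^*$ depth resembles that of the linear-size encoding circuits of Gál et al. (2013).

Our contribution is to arrange these tools into a complete decoder, including the search for the support, that uses a linear number of ordinary neurons.

### 5.3 Remaining questions and future directions

**One or two hidden layers.** We do not know whether three is the least depth at which linear width gives vanishing loss.

**ReLU at fixed depth.** We prove no separation between ReLU and smooth activations. Theorem 4 shows that any lower bound on the limiting loss of ReLU models, valid for all encoders and weights at that width, must fall at least as fast as the reciprocal of a tower.

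**Narrower layers.** Can the width $\sqrt{kn}$ in Theorem 3(a) be reduced to $k\operatorname{polylog}(n/k)$ at constant depth?

## A From Ideal Units to Smooth Activations

We prove Lemma 6. For its quantitative part, call a number *moderate* if its absolute value is at most $R^{O(1)}$, with constants depending on $D$ and $\phi$.

**Exponentials.** Define

$$
\psi(t)=\begin{cases}\phi(t)&\text{softplus, sigmoid},\\ \tfrac12\big(1+\phi(t/2)\big)&\text{tanh},\\ e^{-1}\phi(t+1)-\phi(t)&\text{SiLU}.\end{cases}
$$

In each case $\psi(t)=e^t+O(e^{3t/2})$ for $t\le0$. For SiLU this follows from $\phi(t)=te^t+O(|t|e^{2t})$. Hence, for $t\le M$,

$$
e^M\psi(t-M)=e^t+O\big(e^{(3t-M)/2}\big). \tag{8}
$$

For GELU, $\phi(-t)=-(2\pi)^{-1/2}e^{-t^2/2}\big(1+O(t^{-2})\big)$ as $t\to\infty$. Therefore

$$
\frac{\phi(t/M-M)}{\phi(-M)}\longrightarrow e^t
$$

uniformly on bounded intervals as $M\to\infty$.

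In all five cases, a constant and at most two neurons approximate $e^t$ arbitrarily well on a bounded interval. By (8), for activations other than GELU, accuracy $R^{-O(1)}$ on $|t|=O(\log R)$ needs only moderate coefficients.

**Gates.** As $M\to\infty$ and $\tau\to0$,

$$
e^{\theta-Mv}\,\frac{(e^{\tau\alpha}-1)(e^{\tau\alpha'}-1)}{\tau^2}\longrightarrow\alpha\alpha'e^\theta\,\mathbb 1[v=0],
$$

uniformly for bounded $\alpha,\alpha',\theta$ and $v\in\{0,1,2\}$. The left side is a combination of four exponentials of affine functions, so eight neurons suffice.

Under condition 2, and with $\tau R\le1$, the error is at most $R^{O(1)}(e^{-M}+\tau)$. For accuracy $R^{-O(1)}$ we can take $M=O(\log R)$ and $1/\tau$ moderate. All four exponents are then $O(\log R)$, so (8) gives moderate coefficients.

**Tests.** For GELU, SiLU and softplus, let $\beta(t)=\phi(t+1)-2\phi(t)+\phi(t-1)$. For sigmoid and tanh, let $\beta(t)=\phi(t+1)-\phi(t)$. In each case $\beta(0)>0$ and $|\beta(t)|=O(e^{-|t|/2})$. By dominated convergence,

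$$\beta(M\alpha)/\beta(0)\longrightarrow\mathbb 1[\alpha=0]\quad\text{in }L^2$$

for any distribution of $\alpha$. Under condition 3, splitting at $|\alpha|=M^{-1/2}$ bounds the mean squared error by $O(M^{-1/2})$. A moderate $M$ therefore gives accuracy $R^{-O(1)}$.

**Assembling the layers.** Replace the layers in the order $D,D-1,\dots,1$. When we reach layer $\ell$, its inputs still have their ideal distribution. The map from its outputs to $\hat{\mathbf x}$ is by then built from affine maps, $\phi$ and ReLU, so it has a global Lipschitz constant $\kappa_\ell\ge1$.

Approximate each of the at most $w$ units in layer $\ell$ to within $\eta/(D\kappa_\ell\sqrt w)$ in $L^2$, and absorb the linear combinations of neurons into the next affine map. This changes the output by at most $\eta/D$. The total change over all layers is at most $\eta$.

Under conditions 1–3, if the weights after layer $\ell$ are moderate, then so is $\kappa_\ell$. The required accuracy is then $R^{-O(1)}$, so the new weights are moderate as well. Induction over the $D$ layers completes the proof. ∎

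## B Lower Bound Below the Threshold

We prove Proposition 2. Reveal $S$ to the decoder, and suppose $k=|S|>n_d$. The active values form a uniform vector $\mathbf u\in[0,1]^k$.

The encoded vector is a function of $A\mathbf u$ for some $n_d\times k$ matrix $A$ with orthonormal rows. Let $A'$ consist of $q=k-n_d$ further rows completing an orthonormal basis.

The zonotope $A[0,1]^k$ has volume $\sum_J|\det A_J|$, where the sum runs over the maximal minors of $A$. By Cauchy–Binet, $\sum_J(\det A_J)^2=1$, so this volume is at most $\binom kq^{1/2}$.

Write $h$ for differential entropy. Since $h(\mathbf u)=0$,

$$
h(A'\mathbf u\mid A\mathbf u)=-h(A\mathbf u)\ge-\tfrac12\log\binom kq\ge-\frac q2\log\frac{ek}{q}.
$$

If the decoder has total mean squared error $\mathcal E$ given $S$, the Gaussian maximum entropy bound gives

$$
h(A'\mathbf u\mid A\mathbf u)\le\frac q2\log\frac{2\pi e\,\mathcal E}{q}.
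$$

Combining the two, $\mathcal E\ge(k-n_d)^2/(2\pi e^2k)$.

The function equal to $(k-n_d)^2/k$ for $k>n_d$, and to zero otherwise, is convex. Since $\mathbb E|S|=pn$, Jensen's inequality gives

$$
L\ge\frac1n\cdot\frac{(pn-n_d)^2}{2\pi e^2\,pn}=\frac{(p-r)^2}{2\pi e^2p}.\qquad∎
$$
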